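# A Sharp Threshold for Ising Models of Latent Gaussian Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item response theory explains dependence among binary variables by latent traits with a Gaussian marginal distribution. An Ising model with a positive-semidefinite low-rank term explains it by latent variables that are Gaussian conditionally on the observations. We determine when the second model can replace the first. For $d$ items and traits of variance $s/d$, we compute the limiting Kullback–Leibler distance from the trait model to the set of all Ising models. It vanishes exactly when $s$ is at most an explicit threshold $s_c$. Above the threshold, the maximum-entropy model invents a class of respondents of probability $\Theta(1/d)$. For generic item pools its interaction matrix then has a negative component that no sparse model with few latent conditional Gaussian variables can imitate. Thus the half of the spectral maximum-entropy constraint that is discarded to obtain a latent variable interpretation is needed even when the data come from latent variables alone. The estimators exhibit this transition once the sample size grows faster than $d$.

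## 1 Introduction

Among the distributions on $\{0,1\}^d$ with prescribed second moments, the maximum-entropy principle of Jaynes (1957) selects an Ising model $q_\Theta(x)\propto\exp(x^\top\Theta x)$. Nussbaum and Giesen (2019) let the moment matrix deviate from its sample value by $c$ in the maximum norm and by $\lambda$ in the spectral norm. With $\ell$ the average log-likelihood, the dual problem is

$$\max_{S,\;L_1,L_2\succeq0}\ \ell(S+L_1-L_2)-c\|S\|_1-\lambda\operatorname{tr}(L_1+L_2).\tag{ML±}$$

The multiplier $L_1$ keeps the moment matrix of the model from falling too far below that of the sample, and $L_2$ keeps it from rising too far above. They then discard the second constraint, which leaves

$$\max_{S,\;L\succeq0}\ \ell(S+L)-c\|S\|_1-\lambda\operatorname{tr}L.\tag{ML+}$$

In this paper $\|S\|_1$ sums over off-diagonal entries only. This is our one change to the two problems, and it amounts to matching the means exactly.

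Discarding $L_2$ yields an interpretation. If $L=\frac12R^\top\Lambda^{-1}R$, then $q_{S+L}$ is the marginal of

$$p(x,y)\propto\exp\big(x^\top Sx+y^\top Rx-\tfrac12y^\top\Lambda y\big),$$

where the latent vector $y$ is Gaussian given $x$.

Item response theory instead assumes that the latent traits have a Gaussian *marginal* distribution. Holland (1990) argued that the distinction fades for long tests, because the posterior of the traits becomes Gaussian. If so, $L_2$ would be useless for data generated by traits. This suggests the following question.

> Suppose the data come from a few Gaussian traits and nothing else. Is the maximum-entropy solution a latent conditional Gaussian model, so that nothing is lost by discarding $L_2$?

We show that the answer changes at a sharp threshold. For one trait it can be stated in terms of the reliability of the test, the squared correlation between trait and score. The trait model is asymptotically an Ising model if and only if

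$$\text{reliability}\ \le\ \frac{\text{variance of the score at trait value }0}{\text{its optimal sub-Gaussian variance proxy}}.$$

Below the threshold, (ML±) and (ML+) both recover the distribution. Above it neither does, and for generic item pools (ML+) is strictly worse.

## 2 Related Work

*Sparse + low-rank models.* Chandrasekaran et al. (2012) introduced these decompositions for Gaussian graphical models. Chen et al. (2018) and Nussbaum and Giesen (2019) treat binary variables. The consistency theorem of the latter assumes that the data follow a conditional Gaussian model, and it does not compare (ML+) with (ML±).

*Item response theory.* Every Ising model is a logistic trait model with a specially chosen trait distribution, see Kruis and Maris (2016) and Epskamp et al. (2016). The approximate converse is Holland's Dutch identity conjecture, which is still used to motivate Ising models, see the survey of Chen et al. (2021). Zhang and Stout (1997) gave counterexamples and sufficient conditions for the logarithms of pattern probabilities to have a quadratic limit. We study the distance to the nearest normalized Ising model. This distance can stay positive even when Holland's quadratic is accurate on all typical patterns.

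*Pairwise maximum-entropy models.* Roudi et al. (2009) analyze pairwise fits perturbatively. Macke et al. (2011) compare a model with a common Gaussian input to its bimodal pairwise fit in a homogeneous population. Di Carlo et al. (2025) find by mean-field calculations that matching the variances of a few projections drives a maximum-entropy model to a first-order transition. The mechanism of a competing phase, and in essence the case of identical items, belong to this literature. That a moment constraint can be met cheaply by a rare event is classical (Cover and Thomas, 2006, Section 12.3).

*Contribution.* We allow heterogeneous items, general smooth response functions and several traits, and we optimize over all $\binom d2$ interactions. To our knowledge, the exact limit, the threshold in this generality, the negative component and the separation of the two estimators are new. The proof follows the pattern of Γ-convergence. Its upper bound is a Laplace approximation in the spirit of Bolthausen (1986), which we prove directly.

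## 3 Approximation of Trait Models by Ising Models

We introduce the trait model in Section 3.1 and the limit problem in Section 3.2. The results are in Section 3.3, and Section 3.4 outlines their proof. All limits are taken as $d\to\infty$.

### 3.1 The trait model

Item $i$ has parameters $t_i=(m_i,a_i)\in(0,1)\times\mathbb R^l$. The trait vector is $\theta\sim N(0,(s/d)\mathrm{Id})$. Given $\theta$, the responses are independent with

$$\operatorname{logit}\mathbb P(x_i=1\mid\theta)=\operatorname{logit}m_i+a_i^\top\theta+e_i(\theta).$$

We write $p_\theta$ for the conditional law of $x$ and $p^\star$ for its marginal law. Except in Theorem 3, the strength $s>0$ is fixed, so the covariance matrix of $x$ has bounded spectral norm. For $t=(m,a)$ let $\sigma^2=m(1-m)$.

**Assumption 1 (Item pool).** The number $l$ is fixed, and $|e_i(\theta)|\le K|\theta|^2$ for a constant $K$. The $t_i$ lie in a fixed compact set $\mathcal T\subset(0,1)\times\mathbb R^l$, and their empirical distribution converges weakly to a distribution $\nu$. The information matrix $F=\int\sigma^2aa^\top d\nu$ is positive definite.

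This covers logistic items ($e_i=0$), probit items and items with guessing parameters.

Under $p_0$, the variables $\xi_i=(x_i-m_i)/\sigma_i$ are independent and standardized. Every Ising model $q=q_\Theta$ has a unique representation

$$\log\frac q{p_0}=\tfrac12\xi^\top A\xi+h^\top\xi-\log Z,\qquad A_{ii}=0,\quad A_{ij}=2\sigma_i\sigma_j\Theta_{ij}\ \ (i\ne j).\tag{1}$$

We write $A=A(q)$. In this notation, Holland's approximation is $p^\star\approx p_0e^Q/\text{const}$, where

$$T=\frac1{\sqrt d}\sum_ia_i(x_i-m_i),\qquad\Lambda_0=s^{-1}\mathrm{Id}+F,\qquad Q=\tfrac12T^\top\Lambda_0^{-1}T.$$

It corresponds to the conditional Gaussian model with $R=(a_1,\dots,a_d)$ and $\Lambda=d\Lambda_0$.

### 3.2 The limit problem and further assumptions

**Kernels.** A *kernel* is a symmetric Hilbert–Schmidt operator on $L^2(\nu)$, identified with a function on $\mathcal T^2$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for both matrices and kernels. A kernel $M$ is *regular* if it is bounded and continuous $\nu\otimes\nu$-almost everywhere. In that case $M^d$ denotes the matrix with zero diagonal and off-diagonal entries $M(t_i,t_j)/d$. For matrices $A_d$ we write $A_d\to J$ if $\|A_d-M^d\|_F\to\|J-M\|_F$ for every regular $M$.

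Define $V:\mathbb R^l\to L^2(\nu)$ by $(Vy)(t)=\sigma a^\top y$, so that $V^*V=F$. The limiting correlations and Holland's interactions are

$$B=sVV^*,\qquad J_0=V\Lambda_0^{-1}V^*=\mathrm{Id}-(\mathrm{Id}+B)^{-1}.$$

**Objective.** Let $\varphi(z)=-z-\log(1-z)$ for $z<1$, and $\varphi(z)=\infty$ otherwise. Set

$$G(J)=g_0-\tfrac12\langle B,J\rangle+\tfrac12\operatorname{tr}\varphi(J),\qquad g_0=\tfrac12\big(s\operatorname{tr}F-\log\det(\mathrm{Id}+sF)\big).$$

In finite dimensions, this is the Kullback–Leibler divergence from the centered Gaussian with covariance $\mathrm{Id}+B$ to the one with precision $\mathrm{Id}-J$. It vanishes at $J_0$.

**Admissibility.** The objective describes typical patterns only. Patterns whose standardized responses follow a profile $u\in L^2(\nu)$ have $p_0$-probability about $e^{-dI(u)}$, where

$$I(u)=\int\operatorname{kl}(m+\sigma u\,\|\,m)\,d\nu.$$

Here kl is the Bernoulli divergence, taken to be infinite outside $[0,1]$. The interaction $J$ multiplies their weight by about $e^{d\langle u,Ju\rangle/2}$. We therefore call $J$ *admissible* if

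$$\tfrac12\langle u,Ju\rangle\le I(u)\quad\text{for all }u\in L^2(\nu).$$

The two limit problems are

$$g=\min\{G(J):J\text{ admissible}\},\qquad g_+=\min\{G(J):J\text{ admissible},\ J\succeq0\}.$$

They have unique minimizers $\hat J$ and $\hat J_+$ by Lemma 6.

**Threshold.** Define $s_c\in(0,\infty]$ by

$$\frac1{s_c}=\sup_{y\ne0}\frac{2\psi(y)-y^\top Fy}{|y|^2},\qquad\psi(y)=\int\Big[\log\big(1-m+me^{a^\top y}\big)-m\,a^\top y\Big]d\nu.$$

We call the pool *skewed* if $\psi_3(y)=\int\sigma^2(1-2m)(a^\top y)^3d\nu$ is not identically zero. Since $\psi(y)=\frac12y^\top Fy+\frac16\psi_3(y)+O(|y|^4)$, every skewed pool has $s_c<\infty$.

**Model size.** Let $\mathcal Q_+$ consist of the models $q_{S+L}$ in which $L\succeq0$ has rank at most $r$ and $S$ has at most $\Delta d$ non-zero off-diagonal entries. Some restriction on $r$ and $\Delta$ is needed, since for $r=d$ this class contains every Ising model.

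**Assumption 2 (Model size).** We have $r\ge l$ and $r(\Delta+1)=o(d)$.

**Curvature.** Let $u_y=(\pi_y-m)/\sigma$, where $\operatorname{logit}\pi_y=\operatorname{logit}m+a^\top y$. The last assumption says that the surface $y\mapsto u_y$ does not return to its tangent space at the origin.

**Assumption 3 (Curvature).** For $y\ne0$, the function $u_y$ is not in the range of $V$.

This holds whenever $\nu$ has a density. It also holds for Rasch pools ($l=1$, $a\equiv1$) in which $m$ is not $\nu$-almost surely constant, see Appendix B.

### 3.3 Threshold theorem

Let $D$ denote the Kullback–Leibler divergence, and set

$$\delta_d=\min_{q\text{ Ising}}D(p^\star\|q),\qquad\delta_d^+=\inf_{q\in\mathcal Q_+}D(p^\star\|q).$$

Because $p^\star$ has full support, the first minimum is attained by the maximum-entropy distribution $\hat q_d$ with the same second moments as $p^\star$ (Csiszár, 1975).

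**Theorem 1 (Threshold).** *Under Assumptions 1 and 2 the following hold.*

*a) We have $\delta_d\to g$, $\delta_d^+\to g_+$ and $A(\hat q_d)\to\hat J$. Moreover, $\hat J_+$ has rank at most $l$.*

*b) If $s\le s_c$, then $g=g_+=0$ and $\hat J=\hat J_+=J_0$.*

*c) If $s>s_c$, then $g>0$, and for large $d$ the total variation distance from $p^\star$ to the set of Ising models is bounded away from zero. There are $\eta,C>0$ such that, for large $d$, the event $\mathcal E=\{|\sum_ia_i(x_i-m_i)|>\eta d\}$ satisfies*

$$p^\star(\mathcal E)\le e^{-d/C},\qquad\frac1{Cd}\le\hat q_d(\mathcal E)\le\frac Cd.$$

*d) If $s>s_c$ and Assumption 3 holds, then $\hat J$ has a negative eigenvalue and $g<g_+$.*

The two estimators converge to these limits. The conditions of the next theorem can be met whenever $n/d\to\infty$.

**Theorem 2 (Estimators).** *Under Assumption 1 there is a constant $C_1$ with the following property. Draw $n$ independent samples from $p^\star$, and let*

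$$C_1\sqrt{d/n}\le\lambda\to0,\qquad c\ge C_1\sqrt{(\log d)/n},\qquad d\min\{c,\lambda\}\to\infty.$$

*Then (ML±) and (ML+) have solutions with probability tending to one. The respective fitted models $q$ and $q_+$ satisfy, in probability,*

$$D(p^\star\|q)\to g,\quad A(q)\to\hat J,\qquad D(p^\star\|q_+)\to g_+,\quad A(q_+)\to\hat J_+.$$

*If $s>s_c$ and Assumption 3 holds, then the spectral norm of $L_2$ exceeds a positive constant with probability tending to one.*

For stronger traits the distance diverges. Case (b) below is the classical setting of a fixed trait distribution.

**Theorem 3 (Strong traits).** *Let Assumption 1 hold with $e_i=0$, and let $s\to\infty$. Then $\delta_d=\Theta(s)$ if either (a) $s=o(d)$ and the pool is skewed, or (b) $s/d$ is a positive constant.*

### 3.4 Outline of the proof

1. We study the limit problems. Holland's kernel is admissible exactly for $s\le s_c$. Beyond this point, a negative term orthogonal to the loadings suppresses the competing profiles and leaves room for a stronger positive term.
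2. We show that Ising models at bounded divergence from $p^\star$ have admissible limit points, and that $G$ bounds their divergence from below.
3. We construct Ising models that attain this bound and deduce convergence of the parameters.
4. We locate the spurious respondents and control the sampling error.

The details are in Section 5. Theorem 3 has a separate proof in Appendix A.

## 4 Discussion

For a skewed pool, latent conditional Gaussian variables can represent Gaussian traits only up to a finite strength. Beyond it, a negative low-rank component or a rare extreme class in a fitted Ising model need not indicate anything in the population besides the traits.

Our results are asymptotic and keep $l$ fixed. They give convergence of the fitted matrices but not their exact finite-sample ranks. We also assume that the true items are independent given the traits, although the fitted models may have arbitrary direct interactions. Extending the limit formula to a true model with a sparse graph remains open.

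## References

- D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.* 18, 2013.
- E. Bolthausen. Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields* 72, 1986.
- V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 2012.
- Y. Chen, X. Li, J. Liu and Z. Ying. Robust measurement via a fused latent and graphical item response theory model. *Psychometrika* 83, 2018.
- Y. Chen, X. Li, J. Liu and Z. Ying. Item response theory: a statistical framework for educational and psychological measurement. arXiv:2108.08604, 2021.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
- L. Di Carlo, F. Mignacco, C. Lynn and W. Bialek. Neural subspaces, minimax entropy, and mean-field theory for networks of neurons. Preprint, 2025.
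- S. Epskamp, G. Maris, L. Waldorp and D. Borsboom. Network psychometrics. arXiv:1609.02818, 2016.
- P. Holland. The Dutch identity: a new tool for the study of item response models. *Psychometrika* 55, 1990.
- E. Jaynes. Information theory and statistical mechanics. *Phys. Rev.* 106, 1957.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- J. Kruis and G. Maris. Three representations of the Ising model. arXiv:1606.04010, 2016.
- J. Macke, M. Opper and M. Bethge. Common input explains higher-order correlations and entropy in a simple model of neural population activity. *Phys. Rev. Lett.* 106, 2011.
- F. Nussbaum and J. Giesen. Ising models with latent conditional Gaussian variables. *ALT*, 2019.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Y. Roudi, S. Nirenberg and P. Latham. Pairwise maximum entropy models for studying large biological systems. *PLoS Comput. Biol.* 5, 2009.
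- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- J. Zhang and W. Stout. On Holland's Dutch identity conjecture. *Psychometrika* 62, 1997.

## 5 Proof of the Threshold Theorem

This section proves Theorems 1 and 2.

### 5.1 Preliminaries

The letter $C$ denotes constants independent of $d$ and of the Ising model considered. We write $\mathbb E_0$ and $\mathbb E^\star$ for expectations under $p_0$ and $p^\star$, and $\|f\|_k$ for the $L^k(p_0)$-norm of a function. Statements about sequences also apply to subsequences.

**Gibbs inequality.** For every function $f$ and distribution $\mu$,

$$\log\mathbb E_0e^f\ge\mathbb E_\mu f-D(\mu\|p_0).\tag{2}$$

**Quadratic polynomials.** The $m_i$ are bounded away from $0$ and $1$. Hence hypercontractivity gives $\|f\|_4\le C\|f\|_2$ for all polynomials $f$ of degree at most two (O'Donnell, 2014, Chapters 9–10). By the Hölder and Paley–Zygmund inequalities, there is a constant $\beta>0$ with

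$$\|f\|_2\le C\|f\|_1,\qquad p_0\big(|f|\ge\tfrac12\|f\|_2\big)\ge\beta.\tag{3}$$

The polynomial in (1) has $\|f\|_2^2=\frac12\|A\|_F^2+|h|^2+(\log Z)^2$.

**Weak convergence.** Regular kernels are dense and satisfy $\langle M^d,M'^d\rangle\to\langle M,M'\rangle$. Write $A_d\rightharpoonup J$ if $\|A_d\|_F$ is bounded and $\langle A_d,M^d\rangle\to\langle J,M\rangle$ for all regular $M$. By a diagonal argument and the Riesz representation theorem, every bounded sequence has a weakly convergent subsequence. If in addition $\|A_d\|_F\to\|J\|_F$, then $A_d\to J$.

**Partitions.** Shift the dyadic grid so that all cube boundaries are $\nu$-null. At a given level, let $E_1,\dots,E_k\subset\mathcal T$ be the cells of positive measure. Put $w_j=\mathbf 1_{E_j}/\sqrt{\nu(E_j)}$ and $w=(w_1,\dots,w_k)^\top$. Let $P$ project onto the span of the $w_j$, and let $J_P=(\langle w_j,Jw_{j'}\rangle)_{j,j'}$. Then $PJP\to J$ as the partition is refined.

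For a fixed partition, the vector $Y=d^{-1/2}\sum_iw(t_i)\xi_i$ converges in law under $p_0$ to $\zeta\sim N(0,\mathrm{Id})$. For symmetric matrices $N$,

$$\log\mathbb E\exp\big(\tfrac12(\zeta^\top N\zeta-\operatorname{tr}N)\big)=\tfrac12\operatorname{tr}\varphi(N).\tag{4}$$

### 5.2 Trait model lemmas

**Lemma 4 (trait model).**

*(a) We have $p^\star\ge p_0/C$ pointwise.*

*(b) We have $|\mathbb E^\star\xi|\to0$, and the off-diagonal part of $\mathbb E^\star\xi\xi^\top$ differs from $B^d$ by $o(1)$ in Frobenius norm.*

*(c) Under $p^\star$, the variables $v^\top\xi$ with $|v|=1$ are uniformly sub-Gaussian, and $T$ converges in law to $N(0,F+sF^2)$.*

*(d) We have $D(p^\star\|p_0)\to g_0$.*

*Proof.* (a) With $b_i=a_i^\top\theta+e_i(\theta)$, Hoeffding's lemma gives

$$\log(p_\theta/p_0)\ge\sum_i\big[b_i(x_i-m_i)-b_i^2/8\big].$$

Both $|\mathbb Eb_i|$ and $\mathbb Eb_i^2$ are $O(1/d)$. Now apply Jensen's inequality in $\theta$.

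(b) Uniformly in $i$ and $\theta$, the conditional mean $\mu_i=\mathbb E[\xi_i\mid\theta]$ satisfies $\mu_i=\sigma_ia_i^\top\theta+O(|\theta|^2)$ and $|\mu_i|\le C|\theta|$. This follows from Taylor's theorem for $|\theta|\le1$ and from boundedness otherwise. Hence $\mathbb E^\star\xi_i=O(1/d)$, and $\mathbb E^\star\xi_i\xi_j=\mathbb E\mu_i\mu_j=B^d_{ij}+O(d^{-3/2})$ for $i\ne j$.

(c) Given $\theta$, the variable $v^\top(\xi-\mu)$ is sub-Gaussian by Hoeffding's lemma. Also $|v^\top\mu|\le C|y|$, where $y=\sqrt d\,\theta\sim N(0,s\,\mathrm{Id})$. The central limit theorem, applied conditionally on $y$, shows that $(y,T)$ converges in law to $(y,Fy+F^{1/2}\zeta')$ with an independent standard Gaussian $\zeta'$.

(d) Write MI for mutual information. The chain rule gives

$$\mathrm{MI}(\theta;x)+D(p^\star\|p_0)=\mathbb ED(p_\theta\|p_0)=\sum_i\mathbb E\big[\tfrac12\mu_i^2+O(|\mu_i|^3)\big]\to\tfrac s2\operatorname{tr}F.$$

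Under $p_0$, the score $T$ converges to $N(0,F)$. By data processing and weak lower semicontinuity of the divergence, the two terms on the left have lower limits at least $\frac12\log\det(\mathrm{Id}+sF)$ and $g_0$. These bounds add up to $\frac s2\operatorname{tr}F$, so both terms converge to them. ∎

By (1) and Lemma 4, whenever $A(q_d)\rightharpoonup J$ and $h$ is bounded,

$$D(p^\star\|q_d)=g_0-\tfrac12\langle B,J\rangle+\log Z+o(1).\tag{5}$$

**Lemma 5 (bounded parameters).** *Every Ising model satisfies $\|\log(q/p_0)\|_2\le C(1+D(p^\star\|q))$. Hence the same type of bound holds for $\|A\|_F$, $|h|$ and $|\log Z|$.*

*Proof.* Let $f=\log(q/p_0)$, with positive part $f_+$. Since $\mathbb E_0e^{f_+}\le2$, inequality (2) gives $\mathbb E^\star f_+\le D(p^\star\|p_0)+\log2\le C$. Moreover, $\mathbb E^\star f\ge-D(p^\star\|q)$. Thus

$$\mathbb E^\star|f|=2\mathbb E^\star f_+-\mathbb E^\star f\le C+D(p^\star\|q).$$

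Lemma 4(a) and (3) finish the proof. ∎

### 5.3 Step 1: The limit problems

**Lemma 6 (minimizers).** *Both limit problems have unique minimizers, and $\hat J_+$ has rank at most $l$.*

*Proof.* The function $G$ is finite exactly when all eigenvalues of $J$ are less than one. On this open convex set,

$$2\nabla G(J)=(\mathrm{Id}-J)^{-1}-\mathrm{Id}-B,$$

and the second derivative in a direction $N\ne0$ is $\frac12\operatorname{tr}[((\mathrm{Id}-J)^{-1}N)^2]>0$. So $G$ is strictly convex, with unconstrained minimum $G(J_0)=0$. It is lower semicontinuous by Fatou's lemma applied to the eigenvalues.

On its domain we have $\langle B,J\rangle\le\operatorname{tr}B$ and $\operatorname{tr}\varphi(J)\ge\min\{\|J\|_F,\|J\|_F^2\}/C$, so $G$ is coercive. Both feasible sets are closed, convex and contain $0$. This gives existence and uniqueness.

For $J=\hat J_+$, let $\Pi$ project onto the range of $J^{1/2}V$, and put $J'=J^{1/2}\Pi J^{1/2}$. Then $0\preceq J'\preceq J$, so $J'$ is feasible. Also $\langle B,J'\rangle=\langle B,J\rangle$. Since $\varphi$ increases on $[0,1)$, we get $G(J')\le G(J)$. Hence $J=J'$, which has rank at most $l$. ∎

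**Proposition 7 (threshold).** *The kernel $J_0$ is admissible if and only if $s\le s_c$.*

*Proof.* We have

$$\tfrac12\langle u,J_0u\rangle=\sup_y\big\{\langle Vy,u\rangle-\tfrac12y^\top\Lambda_0y\big\},\qquad\sup_u\big\{\langle Vy,u\rangle-I(u)\big\}=\psi(y).\tag{6}$$

The second supremum is computed pointwise and is attained only at $u_y$. Exchanging the two suprema shows that $J_0$ is admissible exactly when $\psi(y)\le\frac12y^\top\Lambda_0y$ for all $y$. This is the condition $s\le s_c$. ∎

**Proposition 8 (negative component).** *If $s>s_c$ and Assumption 3 holds, then $\hat J$ is not positive semidefinite.*

*Proof.* Write $J=\hat J$ and $W=-2\nabla G(J)$. Since $J\ne J_0$, we have $W\ne0$. Optimality gives

$$\langle W,J'-J\rangle\le0\quad\text{for all admissible }J'.\tag{7}$$

Subtracting a positive-semidefinite kernel preserves admissibility, so $W\succeq0$. Equivalently, $J\preceq J_0$.

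Suppose that $J\succeq0$. Then $0\preceq J\preceq J_0$ and $0\preceq W\preceq B$, so the ranges of $J$ and $W$ lie in that of $V$. In particular, $J=V\Gamma V^*$ with $0\preceq\Gamma\preceq\Lambda_0^{-1}\prec F^{-1}$.

Choose a kernel $N\succeq0$ whose null space is exactly the range of $V$. For $\varepsilon>0$, the kernel $J'=J+\varepsilon VV^*-N$ has $\langle W,J'-J\rangle=\varepsilon\operatorname{tr}(V^*WV)>0$. By (7) it is not admissible. So there is $u^\varepsilon$ such that, with $z^\varepsilon=V^*u^\varepsilon$,

$$I(u^\varepsilon)+\tfrac12\langle u^\varepsilon,Nu^\varepsilon\rangle<\tfrac12(z^\varepsilon)^\top(\Gamma+\varepsilon\mathrm{Id})z^\varepsilon.\tag{8}$$

Functions with finite $I$ are uniformly bounded. Along a sequence $\varepsilon\to0$, the $u^\varepsilon$ therefore converge weakly to some $u$, and $z^\varepsilon\to z=V^*u$. Taking $y=F^{-1}z^\varepsilon$ in (6) gives

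$$I(u^\varepsilon)\ge\tfrac12(z^\varepsilon)^\top F^{-1}z^\varepsilon-C|z^\varepsilon|^3.$$

Together with (8) and $\Gamma\prec F^{-1}$, this keeps $z^\varepsilon$ away from zero. Hence $u\ne0$.

The left side of (8) is convex and lower semicontinuous, hence weakly lower semicontinuous. Using admissibility of $J$, we obtain

$$I(u)+\tfrac12\langle u,Nu\rangle\le\tfrac12\langle u,Ju\rangle\le I(u).$$

So $u$ lies in the range of $V$, and $I(u)=\frac12\langle u,Ju\rangle$. Since $J\succeq0$, every $u'$ satisfies

$$\langle Ju,u'\rangle-I(u')\le\langle Ju,u'\rangle-\tfrac12\langle u',Ju'\rangle\le\tfrac12\langle u,Ju\rangle,$$

with equality at $u'=u$. As $Ju=V\Gamma z$, uniqueness in (6) yields $u=u_y$ for $y=\Gamma z$. Here $y\ne0$ because $u\ne0$. This contradicts Assumption 3. ∎

### 5.4 Step 2: A lower bound for all Ising models

**Proposition 9 (lower bound).** *If $D(p^\star\|q_d)$ is bounded and $A(q_d)\rightharpoonup J$, then $J$ is admissible and $\liminf D(p^\star\|q_d)\ge G(J)$.*

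*Proof.* By Lemma 5, $h$ and $\log Z$ are bounded. Let $\pi:\mathcal T\to[0,1]$ be continuous and put $u=(\pi-m)/\sigma$. Applying (2) to the product distribution with means $\pi(t_i)$ gives

$$\log Z\ge\tfrac12\sum_{i,j}A_{ij}u(t_i)u(t_j)+\sum_ih_iu(t_i)-\sum_i\operatorname{kl}(\pi(t_i)\|m_i).$$

Dividing by $d$ and passing to the limit yields $\frac12\langle u,Ju\rangle\le I(u)$. Bounded convergence extends this to measurable $\pi$. So $J$ is admissible.

By (5), it remains to show that $\liminf\log Z\ge\frac12\operatorname{tr}\varphi(J)$. Fix a partition, and let $\chi\ge0$ be a smooth, even, compactly supported function on $\mathbb R^k$ with $\mathbb E\chi(\zeta)=1$. Expand $\chi(Y)$ in the contributions of $\xi_i$ and $\xi_j$, where $i\ne j$. Independence gives

$$\mathbb E_0[\xi_i\chi(Y)]=d^{-1/2}w(t_i)^\top\mathbb E_0\nabla\chi(Y)+O(d^{-1}),$$

$$\mathbb E_0[\xi_i\xi_j\chi(Y)]=d^{-1}w(t_i)^\top\mathbb E_0[\nabla^2\chi(Y)]\,w(t_j)+O(d^{-3/2}).$$

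The errors are $O(d^{-1/2})$ in Euclidean and Frobenius norm, respectively. Evenness gives $\mathbb E_0\nabla\chi(Y)\to0$. Gaussian integration by parts gives $\mathbb E_0\nabla^2\chi(Y)\to\mathbb E[\chi(\zeta)(\zeta\zeta^\top-\mathrm{Id})]$.

Put $U(z)=\frac12(z^\top J_Pz-\operatorname{tr}J_P)$. Applying (2) with $\mu\propto\chi(Y)p_0$, we get

$$\liminf\log Z\ge\mathbb E\big[\chi(\zeta)\big(U(\zeta)-\log\chi(\zeta)\big)\big].$$

Take $\chi\propto\chi_0e^U$ with a smooth even cutoff $0\le\chi_0\le1$. The right side is then at least $\log\mathbb E[\chi_0(\zeta)e^{U(\zeta)}]$. As $\chi_0\uparrow1$, this tends to $\frac12\operatorname{tr}\varphi(J_P)$ by (4). Finally, refine the partition and use lower semicontinuity. ∎

A positive-semidefinite matrix plus a sparse matrix need not be positive semidefinite. The next lemma shows that the limit is, with no assumption on the sizes of the two summands.

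**Lemma 10 (semidefinite limits).** *Under Assumption 2, if $q_d\in\mathcal Q_+$ and $A(q_d)\rightharpoonup J$, then $J\succeq0$.*

*Proof.* Outside the diagonal and the support of $S$, the matrix $A$ agrees with $\tilde L=(2\sigma_i\sigma_jL_{ij})$, which is positive semidefinite of rank at most $r$. Fix $v\in[-1,1]^d$ and a set $U$ of $k\ge2$ indices. Subscripts denote restriction to a set.

First remove from $U$ the $b(U)$ indices that have a neighbor in $U$ in the graph of $S$. On the remaining set, $\tilde L$ equals $A$ plus a diagonal matrix. Next remove the $r$ indices with the largest $\tilde L_{ii}$, or all indices if fewer remain, and call the result $U'$. The Eckart–Young theorem, applied to that diagonal matrix, gives $\sum_{i\in U'}\tilde L_{ii}^2\le\|A_U\|_F^2$. Hence

$$v_{U'}^\top A_{U'}v_{U'}\ge-\sum_{i\in U'}\tilde L_{ii}\ge-\sqrt k\,\|A_U\|_F.$$

The removed rows and columns contain at most $2k(b(U)+r)$ entries, so

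$$v_U^\top A_Uv_U\ge-3\sqrt{k(b(U)+r)}\,\|A_U\|_F.$$

Now choose $U$ uniformly at random. It contains a given pair with probability between $k^2/(2d^2)$ and $k^2/d^2$. In particular, $\mathbb Eb(U)\le k^2\Delta/d$. Averaging and applying Cauchy–Schwarz gives

$$\frac{v^\top Av}d\ge-6\sqrt{\frac rk+\frac{k\Delta}d}\;\|A\|_F.$$

For $k=\lceil\sqrt{rd/(\Delta+1)}\rceil$ the right side tends to zero. Taking $v_i=u(t_i)$ shows that $\langle u,Ju\rangle\ge0$ for all continuous $u$ with $|u|\le1$, which suffices. ∎

### 5.5 Step 3: Attaining the lower bound

**Proposition 11 (upper bound).** *Let $J$ be admissible with $G(J)<\infty$, and let $\varepsilon>0$. There are $\gamma\in(0,1)$ and a partition such that $M=\gamma^2PJP$ satisfies $\|M-J\|_F\le\varepsilon$, and the Ising models $q_d'$ with $A=M^d$ and $h=0$ satisfy*

$$\lim D(p^\star\|q'_d)\le G(J)+\varepsilon.$$

*Proof.* Since $G$ is continuous at $J$, we can fix $\gamma$ such that $\|M-J\|_F\le\varepsilon$ and $G(M)\le G(J)+\varepsilon$ for all sufficiently fine partitions. By (5), it suffices to prove $\log Z\to\frac12\operatorname{tr}\varphi(M)$. We have

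$$\xi^\top M^d\xi=\gamma^2Y^\top J_PY-\frac1d\sum_iM(t_i,t_i)\xi_i^2.$$

The last average is bounded and converges in probability to $\operatorname{tr}M$. In view of (4), we only need uniform integrability of $\exp(\frac12\gamma^2Y^\top J_PY)$ under $p_0$.

Let $\kappa_t$ be the cumulant generating function of a standardized Bernoulli($m$) variable. Its Legendre transform is $\kappa_t^*(u)=\operatorname{kl}(m+\sigma u\|m)$. The function $\kappa_t(y)(1+|y|)/y^2$ extends to a positive continuous function on the compact set $\mathcal T\times[-\infty,\infty]$. Thus, for a fine enough partition and large $d$,

$$\sum_{i:\,t_i\in E_j}\kappa_{t_i}(y)\le\gamma^{-1}d\,\nu(E_j)\,\kappa_t(y)\quad\text{for all }j,\ t\in E_j,\ y\in\mathbb R.\tag{9}$$

Put $X_j=\sum_{t_i\in E_j}\xi_i$. Let $R_j$ be the Legendre transform of the left side of (9), evaluated at $X_j$. The $R_j$ are independent, and the Chernoff bounds for the two tails of $X_j$ give $p_0(R_j\ge z)\le2e^{-z}$.

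Let $\bar u$ be the function equal to $X_j/(d\nu(E_j))$ on $E_j$, so that $d\langle\bar u,J\bar u\rangle=Y^\top J_PY$. Taking Legendre transforms in (9) gives $R_j\ge\gamma^{-1}d\,\nu(E_j)\kappa_t^*(\gamma\bar u(t))$ for $t\in E_j$. Average over $t$, sum over $j$ and use admissibility:

$$\sum_jR_j\ge\gamma^{-1}d\,I(\gamma\bar u)\ge\tfrac\gamma2\,Y^\top J_PY.$$

So our exponential is at most $\exp(\gamma\sum_jR_j)$. This is bounded in $L^\alpha(p_0)$ for $1<\alpha<1/\gamma$, which proves uniform integrability. ∎

The model $q'_d$ has the form $q_{S+L}$ with $S$ diagonal and $L_{ij}=M(t_i,t_j)/(2d\sigma_i\sigma_j)$. This $L$ has bounded rank and bounded spectral norm. For $J=\hat J_+$, it is positive semidefinite of rank at most $l$.

**Proposition 12 (convergence).** *If $\limsup D(p^\star\|q_d)\le g$, then $D(p^\star\|q_d)\to g$ and $A(q_d)\to\hat J$. The same holds with $g_+$ and $\hat J_+$, provided all weak limit points of $A(q_d)$ are positive semidefinite.*

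*Proof.* We prove the first statement. The second has the same proof, with all kernels positive semidefinite. Lemmas 5 and 6 and Proposition 9 give $D(p^\star\|q_d)\to g$ and $A(q_d)\rightharpoonup\hat J$.

Take $M$ and $q'_d$ from Proposition 11 for $\hat J$ and $\varepsilon\le1$. The Ising model $q''_d\propto\sqrt{q_dq'_d}$ satisfies

$$D(p^\star\|q_d'')=\tfrac12D(p^\star\|q_d)+\tfrac12D(p^\star\|q'_d)+\log\sum_x\sqrt{q_dq'_d}.$$

By Proposition 9, the left side has lower limit at least $g$. With $f=\log(q_d/q'_d)$, it follows that

$$\mathbb E_{q'_d}(e^{f/2}-1)^2=2-2\sum_x\sqrt{q_dq'_d}\le\varepsilon+o(1).$$

By Lemma 5 and Chebyshev's inequality, $q'_d\ge p_0/C$ outside a set of $p_0$-probability $\beta/2$, where $C$ does not depend on $\varepsilon$ once $d$ is large. Combining this with (3) gives

$$\frac\beta{2C}\big(1-e^{-\|f\|_2/4}\big)^2\le\varepsilon+o(1).$$

Hence $\limsup\|A(q_d)-M^d\|_F\le C\sqrt\varepsilon$ for small $\varepsilon$. Letting $\varepsilon\to0$ shows that $\|A(q_d)\|_F\to\|\hat J\|_F$. ∎

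### 5.6 Step 4: Rare patterns, sampling and completion of the proof

Holland's approximation is valid for every $s$ once it is switched off on $\mathcal E=\{|T|>\eta\sqrt d\}$.

**Lemma 13 (truncation).** *For small $\eta>0$, the distribution $\tilde q=p_0\exp(Q\mathbf 1_{\mathcal E^c})/\tilde Z$ has bounded normalizer $\tilde Z$. Moreover, $\mathbb E^\star Q-\log\tilde Z\to g_0$ and $D(p^\star\|\tilde q)\to0$.*

*Proof.* Choose $\alpha>1$ with $\Lambda'=\Lambda_0/\alpha\succ F$. Up to a constant factor,

$$e^{\alpha Q}=\int\exp\big(y^\top T-\tfrac12y^\top\Lambda'y\big)\,dy.$$

On $\mathcal E^c$ and for large $d$, at least half of this integral comes from $|y|\le C\eta\sqrt d$. For these $y$, Taylor's theorem gives

$$\log\mathbb E_0e^{y^\top T}\le\tfrac12y^\top Fy+(C\eta+o(1))|y|^2.$$

So $\mathbb E_0[e^{\alpha Q}\mathbf 1_{\mathcal E^c}]$ is bounded when $\eta$ is small. The central limit theorem now yields $\tilde Z\to\det(\mathrm{Id}+sF)^{1/2}$.

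By Lemma 4(c), $\mathbb E^\star Q\to\frac s2\operatorname{tr}F$ and $p^\star(\mathcal E)\le e^{-d/C}$. Since $Q\le Cd$, the claims follow from Lemma 4(d). ∎

**Proof of Theorem 1.** Proposition 11 gives $\limsup\delta_d\le g$ and $\limsup\delta^+_d\le g_+$. Part (a) follows from Proposition 12 and Lemmas 6 and 10. Part (b), the inequality $g>0$ in (c), and part (d) follow from Propositions 7 and 8 and uniqueness of the minimizers. It remains to finish (c).

Suppose that, along a subsequence, Ising models $q_d$ approach $p^\star$ in total variation. By Lemma 13 and Pinsker's inequality they also approach $\tilde q$. Since $\tilde q\ge p_0/C$ and $p_0(\mathcal E)\to0$, the quadratic polynomial $\log(q_d/p_0)-Q+\log\tilde Z$ tends to zero in $p_0$-probability. By (3), it tends to zero in $L^2(p_0)$. Hence $A(q_d)\to J_0$, with $h$ and $\log Z$ bounded. By (5) and Proposition 9, $J_0$ is admissible, contradicting $s>s_c$.

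Because $\hat q_d$ and $p^\star$ have equal second moments, Chebyshev's inequality gives $\hat q_d(\mathcal E)\le C/d$. For the same reason, $D(\hat q_d\|p_0)=D(p^\star\|p_0)-\delta_d\to g_0-g$. Therefore

$$0\le D(\hat q_d\|\tilde q)=D(\hat q_d\|p_0)-\mathbb E^\star Q+\log\tilde Z+\mathbb E_{\hat q_d}[Q\mathbf 1_{\mathcal E}]\le-g+Cd\,\hat q_d(\mathcal E)+o(1).$$

Since $g>0$, this is the lower bound on $\hat q_d(\mathcal E)$. ∎

**Proof of Theorem 2.** Let $\hat{\mathbb E}$ denote the sample mean. Put $N_1=(\hat{\mathbb E}-\mathbb E^\star)\xi$, and let $N_2$ be the off-diagonal part of $(\hat{\mathbb E}-\mathbb E^\star)\xi\xi^\top$. With probability tending to one,

$$|N_1|\le(d/n)^{1/4},\qquad\|N_2\|_\infty\le C\sqrt{(\log d)/n},\qquad\|N_2\|\le C\sqrt{d/n}.$$

The first two bounds are the Markov and Hoeffding inequalities. The third follows from Lemma 4(c) and a standard result: for $n\ge d$ independent copies of a uniformly sub-Gaussian vector, the sample second-moment matrix has spectral error at most $C\sqrt{d/n}$ with probability at least $1-2e^{-d}$ (Vershynin, 2010, Remark 5.40). It suffices to argue along an arbitrary sequence of samples satisfying the three bounds.

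Let pen denote the penalty, and let $f=\log(q/p_0)$ for a feasible model $q$. For large $C_1$, norm duality and Lemma 5 give, uniformly in the parameters,

$$|(\hat{\mathbb E}-\mathbb E^\star)f|=\big|\tfrac12\langle A,N_2\rangle+h^\top N_1\big|\le\tfrac12\mathrm{pen}+o(1)\big(1+D(p^\star\|q)\big).$$

Up to an additive constant, the negative objective therefore lies between

$$(1-o(1))D(p^\star\|q)+\tfrac12\mathrm{pen}-o(1)\quad\text{and}\quad(1+o(1))D(p^\star\|q)+\tfrac32\mathrm{pen}+o(1).$$

By Lemma 5 its sublevel sets are compact, so solutions exist. The models of Proposition 11 have penalty $O(\lambda)\to0$. Comparing with them shows that $\limsup[D(p^\star\|q)+\frac12\mathrm{pen}]$ is at most $g$ for solutions of (ML±), and at most $g_+$ for solutions of (ML+).

In particular the penalty is bounded, so $\|S\|_1+\operatorname{tr}L_1=o(d)$. Thus, for $v\in[-1,1]^d$,

$$\frac{v^\top Av}d\ge-\frac{\|S\|_1+\operatorname{tr}L_1}d-\|L_2\|=-\|L_2\|-o(1).\tag{10}$$

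For (ML+) we have $L_1=L$ and $L_2=0$, so all weak limit points are positive semidefinite. Proposition 12 now gives the stated limits for both problems. If $\hat J$ has a negative eigenvalue, choose a continuous $u$ with $|u|\le1$ and $\langle u,\hat Ju\rangle<0$. Then (10) with $v_i=u(t_i)$ bounds $\|L_2\|$ from below. ∎

## Appendix A. Strong Traits

We prove Theorem 3. The upper bound is $\delta_d\le D(p^\star\|p_0)\le\mathbb ED(p_\theta\|p_0)\le Cs$.

For the lower bound, let $H$ denote entropy. Every $p'$ with the same second moments as $p^\star$ satisfies

$$\delta_d=H(\hat q_d)-H(p^\star)\ge H(p')-\mathbb EH(p_\theta)-\mathrm{MI}(\theta;x).$$

Let $[\theta]$ be the rounding of $\theta$ to the grid $d^{-1/2}\mathbb Z^l$. Then

$$\mathrm{MI}(\theta;x)\le H([\theta])+\mathbb ED(p_\theta\|p_{[\theta]})=O(\log s).$$

By concavity of entropy, it suffices to find a mixture of product distributions that has the right moments and whose components have average entropy at least $\mathbb EH(p_\theta)+s/C$.

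**Changing the skewness.** Draw independent traits $\theta,\theta'$, and let $\pi,\pi'$ be the mean vectors of $p_\theta,p_{\theta'}$. Consider the product distribution with mean $\frac12(\pi+\pi')+\frac z2(\pi-\pi')$, and call its entropy $\phi(z)$. Choosing $z=\pm1$ uniformly produces $p^\star$.

Instead, let $z=\omega$ with probability $1/(1+\omega^2)$ and $z=-1/\omega$ otherwise, where $\omega>0$ may depend on $(\theta,\theta')$. Then $z$ still has mean zero and variance one, so the second moments of $x$ do not change. The average entropy becomes

$$\Psi(\omega)=\frac{\phi(\omega)+\omega^2\phi(-1/\omega)}{1+\omega^2}.$$

In each case below we obtain $\Psi(\omega)-\Psi(1)\ge s/C$ on a set of pairs of fixed positive probability. Taking $\omega=1$ elsewhere then completes the proof.

**Case (a).** Put $\tau^2=s/d$ and $(\theta,\theta')=\tau(y,y')$. Since $\psi_3$ is odd and non-zero, there is a closed ball of pairs $(y,y')$ on which $\psi_3(y-y')>0$. The binary entropy has third derivative $(1-2m)/\sigma^4$. Hence, uniformly on this ball,

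$$\phi'''(0)=\tfrac18d\tau^3\big(\psi_3(y-y')+o(1)\big).$$

For $|z|\le1/(C\tau)$, the means stay bounded away from $0$ and $1$, and $|\phi''''(z)|\le Cd\tau^4$. For $\omega\ge1$ we have $\mathbb Ez^3=\omega-1/\omega$ and $\mathbb Ez^4\le\omega^2$. Taylor's theorem gives

$$\Psi(\omega)-\Psi(1)\ge\tfrac16\phi'''(0)(\omega-1/\omega)-Cd\tau^4\omega^2.$$

Choosing $\omega=\varepsilon/\tau$ with a small constant $\varepsilon$ makes this at least $s/C$.

**Case (b).** The divergence between product distributions is the Bregman divergence of the negative entropy, so

$$\Psi'(1)=\tfrac12\big[\phi'(1)+\phi'(-1)+\phi(-1)-\phi(1)\big]=\tfrac14\big[D(p_\theta\|p_{\theta'})-D(p_{\theta'}\|p_\theta)\big].$$

After division by $d$, the last bracket converges locally uniformly to a continuous function of $(\theta,\theta')$. Its value at $(0,y)$ is $2\psi(y)-y^\top\nabla\psi(y)$. If this vanished for all $y$, then $\psi$ would be homogeneous of degree two. That is impossible, because $\psi$ is non-zero and grows at most linearly.

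So $|\Psi'(1)|\ge d/C$ on some ball of pairs. On this ball, for $\omega$ near one, the means stay bounded away from $0$ and $1$, and $|\Psi''(\omega)|\le Cd$. Taking $\omega=1\pm\varepsilon$ with a small constant $\varepsilon$ and the appropriate sign gains at least $d/C$. ∎

## Appendix B. Examples

**The curvature assumption.** Assumption 3 fails only if, for some $y\ne0$ and $y'$,

$$\pi_y-m=m(1-m)\,a^\top y'\qquad\nu\text{-almost everywhere}.$$

Both sides are analytic on $(0,1)\times\mathbb R^l$. They are not identical, since the left side is bounded and non-constant in $a$ while the right side is linear. So they agree only on a Lebesgue-null set, and the assumption holds when $\nu$ has a density. For a Rasch pool, the equation says that $(e^y-1)/(1+m(e^y-1))$ is constant, which forces $m$ to be constant.

**Reliability.** Let $l=1$. By the proof of Lemma 4(c), the squared correlation of $\theta$ and $T$ tends to $\rho=sF/(1+sF)$. The condition $s\le s_c$ becomes

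$$\rho\le\rho_c=\frac F{\sup_{y\ne0}2\psi(y)/y^2},$$

which is the criterion stated in the introduction.

**Identical items.** Let all items have $a=1$ and the same $m\ne\frac12$. The inequality of Kearns and Saul (1998), see also Berend and Kontorovich (2013), states that

$$\psi(y)\le\frac{(1-2m)\,y^2}{4\log((1-m)/m)},$$

with equality at $y=2\log((1-m)/m)$. Hence

$$\rho_c=\frac{2m(1-m)}{1-2m}\log\frac{1-m}m.$$

This is about $0.74$ for $m=0.8$ and $0.49$ for $m=0.9$. Here $L^2(\nu)$ is one-dimensional and the admissible set is $(-\infty,\rho_c]$. Assumption 3 fails, and for $\rho>\rho_c$ the two limits coincide:

$$g=g_+=\frac12\left(\frac{1-\rho_c}{1-\rho}-1-\log\frac{1-\rho_c}{1-\rho}\right).$$

The negative component in Theorem 1(d) therefore requires items that differ from one another.
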